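# Why Feedback Is Identifiable: Short Proofs for the Difference-Based Causality Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short, self-contained proofs of the guarantees that Voortman, Dash and Druzdzel state for their *Difference-Based Causality Learner* (DBCL). The hardest of these says that adjacencies and v-structures determine whether a variable feeds back on itself. Its original proof uses two recursions, each with three cases. We replace both with one observation: among the paths between the variable and its highest derivative that are directed or contain no v-structure, a shortest one has both properties. The argument uses no lemma and no orientation rule. We also derive the theorems on latent derivatives and contemporaneous structure from a single explicit conditioning set. Finally, we show by example that self-regulation has to be counted as feedback for the feedback theorem to hold.

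## 1 INTRODUCTION AND MOTIVATION

Constraint-based causal discovery recovers the adjacencies and v-structures of an acyclic graph from conditional independence relations [cf., Verma and Pearl, 1990, Spirtes et al., 2000]. Some edges are usually left unoriented, so it may be impossible to tell whether one variable causes another. Much work has gone into finding what can still be concluded, with or without background knowledge [cf., Meek, 1995, Zhang, 2008, Perković et al., 2017, Fang et al., 2022].

The question matters for dynamic systems because feedback can make an equilibrium model mispredict the effect of a manipulation [Dash, 2005]. Building on Iwasaki and Simon [1994], Voortman et al. [2010] studied *Difference-Based Causal Models* (DBCMs) and proposed DBCL to learn them. They state four theorems. The first three concern the recovery of latent derivatives, contemporaneous edges and self-regulation. The fourth shows that feedback can be recognized in a partially oriented output, and it takes by far the most work to prove.

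Our main contribution is a proof of that fourth theorem in a few lines, directly from the definitions. We also prove the other three, so that nothing here rests on a result of Voortman et al. Theorems are numbered as in their paper, and all proofs are in the appendix.

The tools are old ones. Shortening a path to remove shields or chords is a standard device [cf., Zhang, 2008, Lemma B.1, Perković et al., 2017, Lemma 3.6, Armen and Evans, 2018, Lemma 10]. One half of our argument is a form of the folklore fact that a connected acyclic graph without v-structures has only one parentless node. Conditioning on parents is the local Markov property [Pearl, 1988]. What we add is a choice of path that settles both directions of the feedback theorem together.

## 2 DIFFERENCE-BASED CAUSAL MODELS

In a DBCM, the past acts on the present only through integration. For a mass on a spring, the current forces fix the current acceleration, while position and velocity are carried over from the previous step. We first fix graphical terms and then define the models.

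A *path* in a directed acyclic graph (DAG) is a sequence $\langle P_0,\dots,P_n\rangle$ of distinct nodes in which consecutive nodes are adjacent. It is *directed* if $P_i\to P_{i+1}$ for all $i<n$. An interior node $P_j$ is a *collider* on the path if $P_{j-1}\to P_j\leftarrow P_{j+1}$. A *v-structure* is a triple $A\to B\leftarrow C$ with $A$ and $C$ distinct and non-adjacent. Every node counts as its own descendant.

A set $\boldsymbol W$ *blocks* a path if the path has an interior non-collider in $\boldsymbol W$, or a collider with no descendant in $\boldsymbol W$. It *d-separates* two nodes outside $\boldsymbol W$ if it blocks every path between them. Adjacent nodes are never d-separated.

The differences of a time series are given by $\Delta^0X^t=X^t$ and $\Delta^{k+1}X^t=\Delta^kX^{t+1}-\Delta^kX^t$.

**Definition 1** (Difference-Based Causal Model). *An acyclic DBCM is a structural equation model over two copies $\boldsymbol V^0,\boldsymbol V^1$ of a finite set of variables. Its graph is a DAG with the same edges within each slice and no edge from $\boldsymbol V^1$ to $\boldsymbol V^0$. Each variable $X$ is of one of two kinds:*

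1. *integral: $\Delta X$ is also a variable of the model and $X^1=X^0+\Delta X^0$, so that $\boldsymbol{Pa}(X^1)=\{X^0,\Delta X^0\}$;*
2. *non-integral: $\boldsymbol{Pa}(X^1)\subset\boldsymbol V^1$.*

*Every chain $X,\Delta X,\Delta^2X,\dots$ reaches a non-integral variable.*

The *order* $r(X)$ is the least $r$ for which $\Delta^rX$ is non-integral, and the *prime variable* of $X$ is $Prime(X)=\Delta^{r(X)}X$. The *contemporaneous graph* $G$ is the subgraph induced by $\boldsymbol V^1$. We often omit time indices when discussing $G$. By definition, *an integral variable has no parents in $G$*.

**Definition 2** (feedback). *An integral variable $X$ is self-regulating if $X\to Prime(X)$ is an edge of $G$. Its feedback set $\boldsymbol{Fb}(X)$ consists of the interior nodes of the directed paths from $X$ to $Prime(X)$ in $G$.*

## 3 DBCM LEARNING

The learner observes some of the variables and must find the relevant differences as well as the edges. Following Voortman et al., we work with the set $I$ of independence relations given by the Markov and faithfulness conditions. That is, $(A\perp\!\!\!\perp B\mid\boldsymbol W)\in I$ exactly when $\boldsymbol W$ d-separates $A$ and $B$ in the two-slice graph. We call $A$ and $B$ *separable in $\boldsymbol V^1$* if this holds for some $\boldsymbol W\subseteq\boldsymbol V^1\setminus\{A,B\}$.

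### 3.1 THE ALGORITHM

DBCL conditions only on variables of slice 1. This is enough because the parents of a non-integral variable all lie there:

**Lemma 1** (local Markov property). *Let $B\in\boldsymbol V^1$ be non-integral, and let $A$ be a node of either slice that is neither a parent nor a descendant of $B$. Then $A$ and $B$ are separable in $\boldsymbol V^1$, by $\boldsymbol{Pa}(B)$.*

Taking $A$ in slice 0 gives the first theorem, and taking it in slice 1 gives the second:

**Theorem 1** (detecting prime variables). *The difference $\Delta^jX$ is the prime variable of $X$ if and only if:*

1. *$\Delta^jX^0$ and $\Delta^jX^1$ are separable in $\boldsymbol V^1$, and*
2. *for no $k<j$ are $\Delta^kX^0$ and $\Delta^kX^1$ separable in $\boldsymbol V^1$.*

**Theorem 2** (learning contemporaneous structure). *Distinct nodes $X^1$ and $Y^1$ are adjacent if and only if:*

1. *at least one of them is non-integral, and*
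2. *they are not separable in $\boldsymbol V^1$.*

The algorithm applies these two criteria in turn:

**Algorithm 1** (DBCL, after Voortman et al. [2010]).

1. *Start with all differences of the observed variables up to order $k_{max}$. In each round $k=0,\dots,k_{max}$, consider each observed $X$ whose order is undecided. Seek the least $i\le k$ for which $\Delta^iX^0$ and $\Delta^iX^1$ are independent given some set of retained slice-1 differences of order at most $k$. If there is one, assign $X$ the order $i$ and discard its higher differences.*
2. *Learn the adjacencies and v-structures among the retained variables by independence tests within slice 1. Allow no edge between two integral variables, and orient edges away from integral variables. Add the cross-temporal edges of the integral equations.*

We assume that every model variable is $\Delta^iX$ for an observed $X$ with $i\le r(X)\le k_{max}$. By a *perfect oracle* we mean one that affirms exactly the statements in $I$. In particular, it affirms none that involves a difference outside the model. These conventions are needed only for the next theorem.

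**Theorem 3.** *With a perfect oracle, Algorithm 1 recovers the variables, adjacencies and v-structures of $G$. In particular, its output joins an integral variable $X$ to $Prime(X)$ if and only if $X$ is self-regulating.*

### 3.2 IDENTIFICATION OF FEEDBACK

It remains to decide from this output whether $G$ has a directed path from $X$ to $Prime(X)$. The output may not show whether a given path is directed, but it does show whether the path has the following property:

**Definition 3** (v-free path). *A path is v-free if no three of its nodes, consecutive or not, form a v-structure in $G$.*

This property depends only on the set of nodes on the path, and it survives when nodes are deleted. That is what makes the main theorem easy:

**Theorem 4** (identifying feedback). *Let $G$ be a DAG, $X$ a node without parents, and $Y$ any other node. There is a directed path from $X$ to $Y$ if and only if there is a v-free path from $X$ to $Y$.*

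*In particular, let $G$ be the contemporaneous graph of a DBCM and $X$ an integral variable. Then every path between $X$ and $Prime(X)$ contains the three nodes of a v-structure if and only if $\boldsymbol{Fb}(X)=\emptyset$ and $X$ is not self-regulating.*

Since $Y$ is arbitrary, all contemporaneous descendants of an integral variable are identifiable, as Voortman et al. also observe.

Their statement has no clause about self-regulation. In their proof and their explanation of the theorem, "$\boldsymbol{Fb}(X)=\emptyset$" means that no directed path leads from $X$ to $Prime(X)$, and with that meaning Theorem 4 is their theorem in full. Their example of a feedback set excludes the endpoints, as Definition 2 does. The two meanings differ only when the edge $X\to Prime(X)$ is the sole directed path. Section 4.2 shows that the clause is necessary in that case.

### 3.3 COMPARISON OF PROOFS

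The only direct proof of Theorem 4 that we know is the original one. It fixes an arbitrary path and counts the triples $P_i\to P_j\leftarrow P_k$ on it. In each direction it removes these one at a time, with cases for the relative positions of $i$, $j$ and $k$. On a shortest path there is nothing to remove, so the count, both recursions and the positional cases disappear.

Later theory gives an indirect route to the identifiability of descendants. One orients the edges at $X$, closes the graph under the rules of Meek [1995], and extracts an unshielded possibly causal path [Perković et al., 2017, Lemmas 3.2 and 3.6]. Meek's first rule then forces that path to be directed. Bang and Didelez [2023] show that this rule alone suffices for adding tiered background knowledge to an equivalence class. This route needs maximally oriented graphs and their notion of a possibly causal path. It also needs a further step to reach the criterion of Theorem 4, because an unshielded directed path need not be v-free. For example, add the edge $X\to Y$ to $X\to A\to B\to Y$. No consecutive triple of the long path is shielded, yet it contains the v-structure $X\to Y\leftarrow B$. Our proof works in $G$ itself and needs none of this theory.

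For Theorems 1 and 2, the original proofs begin with an unspecified separating set, which must then be confined to slice 1. Lemma 1 names a set that is already there.

## 4 EXAMPLES

We first apply the criterion to the running example of Voortman et al., and then examine self-regulation.

### 4.1 A HARMONIC OSCILLATOR

The damped oscillator has integral variables $x$ and $v$, whose prime variable is the acceleration $a$. Its contemporaneous edges are $x\to F_x\to a$, $v\to F_v\to a$ and $m\to a$. The path $\langle x,F_x,a\rangle$ is v-free, so $x$ has feedback. The only path from $x$ to $F_v$ contains the v-structure $F_x\to a\leftarrow F_v$, so position has no instantaneous effect on the viscous force.

### 4.2 SELF-REGULATING SYSTEMS

Let $\gamma_1,\gamma_2$ be independent standard normal noise terms, drawn afresh at each step. In the model $\Delta X:=-X/2+\gamma_1$, the graph $G$ is the single edge $X\to\Delta X$. The set $\boldsymbol{Fb}(X)$ is empty, but the only path contains no v-structure. The clause on self-regulation in Theorem 4 therefore cannot be dropped.

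Nor could another criterion always decide whether a self-regulating variable has an empty feedback set. Consider the two models

$$M_1:\quad Z:=X+\gamma_1,\qquad \Delta X:=-\tfrac32X+Z+\gamma_2,$$

$$M_2:\quad \Delta X:=-\tfrac12X+\sqrt2\,\gamma_1,\qquad Z:=\tfrac54X+\tfrac12\Delta X+\tfrac1{\sqrt2}\gamma_2.$$

In both, given $X$ and the earlier slices, the pair $(Z,\Delta X)$ is normal with mean $(X,-X/2)$, variances $1$ and $2$, and covariance $1$. With the same distribution for $X^0$, the two models generate identically distributed time series. Yet $\boldsymbol{Fb}(X)=\{Z\}$ in $M_1$, while $\boldsymbol{Fb}(X)=\emptyset$ in $M_2$.

## 5 DISCUSSION

The guarantees for DBCL come from two features of the model. A non-integral variable has all its parents in its own slice, which supplies every conditioning set the algorithm needs. An integral variable has none of its parents in its own slice, which forces a shortest v-free path from it to be directed.

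The proof of Theorem 4 also shows that the shortest v-free paths from $X$ to $Y$ are exactly the shortest directed paths. The output of DBCL therefore reveals the shortest routes by which feedback acts, as well as its presence.

Like the original theorems, these results concern the idealized relations in $I$. They do not address statistical errors, or the behavior of actual tests on differences of higher order than the model contains.

## References

A. P. Armen and R. J. Evans. Towards characterising Bayesian network models under selection. arXiv:1811.05530, 2018.

C. W. Bang and V. Didelez. Do we become wiser with time? On causal equivalence with tiered background knowledge. In *Proceedings of UAI*, 2023. arXiv:2306.01638.

D. Dash. Restructuring dynamic causal systems in equilibrium. In *Proceedings of AISTATS*, 2005.

Z. Fang, Y. Liu, Z. Geng, S. Zhu, and Y. He. A local method for identifying causal relations under Markov equivalence. *Artificial Intelligence*, 305, 2022. arXiv:2102.12685.

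Y. Iwasaki and H. A. Simon. Causality and model abstraction. *Artificial Intelligence*, 67:143–194, 1994.

C. Meek. Causal inference and causal explanation with background knowledge. In *Proceedings of UAI*, 1995.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

E. Perković, M. Kalisch, and M. H. Maathuis. Interpreting and using CPDAGs with background knowledge. In *Proceedings of UAI*, 2017. arXiv:1707.02171.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of UAI*, 1990.

M. Voortman, D. Dash, and M. J. Druzdzel. Learning why things change: The Difference-Based Causality Learner. In *Proceedings of UAI*, 2010. arXiv:1203.3525.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.

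## APPENDIX: PROOFS

**Lemma 1** (local Markov property). *If $B\in\boldsymbol V^1$ is non-integral and $A$ is neither a parent nor a descendant of $B$, then $A$ and $B$ are separable in $\boldsymbol V^1$, by $\boldsymbol{Pa}(B)$.*

*Proof.* By hypothesis, $\boldsymbol{Pa}(B)\subseteq\boldsymbol V^1\setminus\{A,B\}$. Take a path from $B$ to $A$. If it starts $B\leftarrow C$, then $C$ is an interior non-collider in $\boldsymbol{Pa}(B)$. If it starts $B\to C$, it has a collider, since $A$ is not a descendant of $B$. The first collider is a descendant of $B$, so by acyclicity it has no descendant in $\boldsymbol{Pa}(B)$. Either way the path is blocked. $\square$

**Theorem 1** (detecting prime variables). *The order $r(X)$ is the least $j$ for which $\Delta^jX^0$ and $\Delta^jX^1$ are separable in $\boldsymbol V^1$.*

*Proof.* For $j<r(X)$, the variable $\Delta^jX$ is integral, so its two copies are adjacent and cannot be separated. For $j=r(X)$, it is non-integral, so all parents and descendants of $\Delta^jX^1$ lie in slice 1. Lemma 1 then applies with $A=\Delta^jX^0$ and $B=\Delta^jX^1$. $\square$

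**Theorem 2** (learning contemporaneous structure). *Distinct nodes $X^1$ and $Y^1$ are adjacent if and only if at least one is non-integral and they are not separable in $\boldsymbol V^1$.*

*Proof.* ⇒ The head of an edge of $G$ is non-integral, and adjacent nodes cannot be separated.

⇐ Order $G$ topologically with the integral variables first, which is possible because they have no parents in $G$. The later of the two nodes, say $Y^1$, is then non-integral. No edge returns to slice 0, so $X^1$ is not a descendant of $Y^1$. The two nodes are not separable in $\boldsymbol V^1$, so Lemma 1 forces $X^1$ to be a parent of $Y^1$. $\square$

**Theorem 3.** *With a perfect oracle, Algorithm 1 recovers the variables, adjacencies and v-structures of $G$. Its output joins an integral variable $X$ to $Prime(X)$ if and only if $X$ is self-regulating.*

*Proof.* Step 1 can assign an observed $X$ no order other than $r(X)$: Theorem 1 excludes lower orders, and higher orders involve differences outside the model. Hence no model variable is discarded. By round $k_{max}$ all of $\boldsymbol V^1$ is available for conditioning, so by Theorem 1 every order gets assigned. Theorem 2 then gives the adjacencies.

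Consider a triple $A-B-C$ with $A$ and $C$ non-adjacent. If $A$ and $C$ are both integral, both edges point into $B$, and Step 2 orients them so. Otherwise Theorem 2 provides a separating set $\boldsymbol W\subset\boldsymbol V^1$. Any such set blocks $\langle A,B,C\rangle$, so the triple is a v-structure exactly when $B\notin\boldsymbol W$, which is the usual test.

Finally, an integral $X$ has no parents in $G$, so it is adjacent to $Prime(X)$ exactly when $X\to Prime(X)$. $\square$

**Theorem 4** (identifying feedback). *In a DAG, a parentless node $X$ has a directed path to another node $Y$ if and only if it has a v-free path to $Y$. Hence, for an integral variable $X$, no path between $X$ and $Prime(X)$ in $G$ is v-free if and only if $\boldsymbol{Fb}(X)=\emptyset$ and $X$ is not self-regulating.*

*Proof.* Suppose a path of either kind exists. Let $P=\langle P_0,\dots,P_n\rangle$ be shortest among the paths from $X$ to $Y$ that are directed or v-free. We show that it is both.

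If $P$ is directed, an edge $P_i\to P_j$ would close a cycle when $i>j$, and would give a shorter directed path when $i<j-1$. So no node of $P$ has two parents on $P$, and $P$ is v-free.

If $P$ is v-free, it has no collider $P_{j-1}\to P_j\leftarrow P_{j+1}$: the outer nodes would have to be adjacent, and deleting $P_j$ would leave a shorter v-free path. The first edge points away from the parentless node $X$, and without a collider every later edge points forward too. So $P$ is directed.

For the second statement, take $Y=Prime(X)$. A directed path from $X$ to $Y$ is either a single edge, which means that $X$ is self-regulating, or has an interior node, which means that $\boldsymbol{Fb}(X)\neq\emptyset$. $\square$
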